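# NORMAL COMPACTNESS AND A SHARP PARAMETER THRESHOLD FOR CLARKE SUBGRADIENTS OF MARGINAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich, Nam and Phan estimated the Clarke subdifferential of a marginal function in reflexive spaces under a property, called SCNC, that is stronger than sequential normal compactness (SNC). We determine how far this property can be relaxed when there are finitely many parameters. To a closed set at a point we attach an index with values in $\{0,1,\dots,\infty\}$. For a fixed feasible set in a separable reflexive space, the estimate holds for all admissible extended-real-valued costs with $n$ real parameters if and only if $n$ does not exceed the index. Admissibility consists of lower semicontinuity of the cost and the marginal function, $\mu$-inner semicontinuity of the solution map, and the Clarke qualification condition. Sufficiency extends to moving feasible sets in all reflexive spaces. The index is positive exactly for SNC sets, every value occurs in Hilbert space, and having infinite index is strictly weaker than SCNC.

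**Keywords:** Variational analysis, marginal functions, Clarke subdifferential, normal compactness, closedness of convex cones

**Mathematics Subject Classification:** Primary 49J52, 49J53; Secondary 90C31, 90C48

## 1 Introduction

The aim of this paper is to find the exact amount of normal compactness needed to estimate Clarke subgradients of marginal functions with finitely many parameters and an infinite-dimensional decision variable. Such estimates are a basic tool of sensitivity analysis and of the value function approach to bilevel programming.

Let $X$ and $Y$ be reflexive Banach spaces. A cost $\varphi\colon X\times Y\to\mathbb R\cup\{\infty\}$ and a constraint mapping $G\colon X\rightrightarrows Y$ define the *marginal function* and the *solution map*
$$\mu(x):=\inf\{\varphi(x,y)\mid y\in G(x)\},\qquad S(x):=\{y\in G(x)\mid \varphi(x,y)=\mu(x)<\infty\}. \tag{1.1}$$
Given $\bar y\in S(\bar x)$, the estimate in question is
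$$\bar\partial\mu(\bar x)\subset\Lambda:=\big\{u\in X^*\ \big|\ (u,0)\in\bar\partial\varphi(\bar x,\bar y)+\overline N((\bar x,\bar y);\operatorname{gph}G)\big\}, \tag{1.2}$$
where $\bar\partial$ and $\overline N$ are the convexified/Clarke subdifferential and normal cone. Mordukhovich, Nam and Phan [10, Theorem 5.1] proved (1.2) under semicontinuity and qualification assumptions, provided that $\operatorname{epi}\varphi$ or $\operatorname{gph}G$ is *sequentially convexly normally compact* (SCNC). They introduced this property and showed that it is strictly stronger than *sequential normal compactness* (SNC), which suffices for the limiting counterpart of (1.2). This raises the question of what (1.2) really requires.

Earlier results in this direction are intersection rules for Clarke normals. Rockafellar obtained them for epi-Lipschitzian sets [12] and in finite dimensions [13]; see also [7, 11] for further calculus in infinite dimensions. Bivas, Krastanov and Ribarska [1, Theorem 3.10] proved a general rule under transversality assumptions on the pair of sets, which covers the epi-Lipschitz-like sets of Borwein [2]. They also showed in $\ell^\infty$ that the sum of two Clarke normal cones may fail to be weak$^*$ closed when one of the sets is merely compactly epi-Lipschitzian [1, Example 3.19]. The proofs in both [1] and [10] show that the right-hand side of the desired inclusion is closed.

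We show that the answer depends on the *number of parameters*. We introduce an index $\iota(\bar y;\Omega)\in\{0,1,\dots,\infty\}$ of a closed set $\Omega$ at $\bar y$. If $Y$ is separable, $G(x)\equiv\Omega$, and $n\ge1$, then
$$\big[\text{(1.2) holds for all admissible costs on }\mathbb R^n\times Y\big]\iff n\le\iota(\bar y;\Omega). \tag{1.3}$$
Admissibility, defined in Section 2, collects the semicontinuity and qualification assumptions. In this setting SNC is necessary and sufficient for one parameter, and each further parameter imposes a strictly stronger requirement. For every $d\ge1$ there is a union of $d+1$ solid convex cones in Hilbert space for which (1.2) always holds with $d$ parameters and can fail with $d+1$. Even all these requirements together are weaker than SCNC. The sufficiency in (1.3) covers cases in which $\Lambda$ is not closed, so it needs a different argument from those in [1, 10].

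Section 2 fixes the notation and lists the known facts that we use. Section 3 defines the index. Section 4 proves (1.2) up to the threshold, for moving feasible sets and without separability. Section 5 constructs, for an arbitrary closed set in a separable space, a cost violating (1.2) above the threshold. Section 6 computes the index in examples and shows that the threshold is already attained by programs with linear data.

## 2 Tools of Generalized Differentiation

Our notation follows [9, 10]. All Banach spaces are real and reflexive. Cones contain the origin and need not be convex. The polar of a cone $Q$ is $Q^\circ:=\{z\mid\langle z,q\rangle\le0\text{ for all }q\in Q\}$.

The *regular normal cone* to $\Omega\subset X$ at $\bar x\in\Omega$ is
$$\widehat N(\bar x;\Omega):=\{z\in X^*\mid\langle z,x-\bar x\rangle\le o(\|x-\bar x\|)\text{ for }x\in\Omega\}.$$
The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak limits of sequences $z_k\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$ in $\Omega$. The *convexified normal cone* is $\overline N(\bar x;\Omega):=\operatorname{clco}N(\bar x;\Omega)$. For a function $f$ finite at $\bar x$, put
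$$\bar\partial f(\bar x):=\{u\mid(u,-1)\in\overline N((\bar x,f(\bar x));\operatorname{epi}f)\},$$
$$\bar\partial^\infty f(\bar x):=\{u\mid(u,0)\in\overline N((\bar x,f(\bar x));\operatorname{epi}f)\}.$$
Replacing $\overline N$ by $N$ in the first formula gives the limiting subdifferential $\partial f(\bar x)$.

The set $\Omega$ is *SNC* at $\bar x$ if every weakly null sequence $z_k\in\widehat N(x_k;\Omega)$ with $x_k\to\bar x$ in $\Omega$ is norm null. It is *SCNC* at $\bar x$ if the same holds with $\operatorname{co}N(x_k;\Omega)$ in place of $\widehat N(x_k;\Omega)$.

A regular normal to a set is a regular normal to each subset containing the point. Hence, for a convex cone $Q$,
$$\Omega+Q\subset\Omega\implies\overline N(x;\Omega)\subset Q^\circ\ \text{ for all }x\in\Omega. \tag{2.1}$$
We also use the following known facts.

**(F1)** [9, Corollary 3.5] Let $\Omega_1,\Omega_2$ be closed, let one of them be SNC at $\bar x\in\Omega_1\cap\Omega_2$, and let $N(\bar x;\Omega_1)\cap[-N(\bar x;\Omega_2)]=\{0\}$. Then $N(\bar x;\Omega_1\cap\Omega_2)\subset N(\bar x;\Omega_1)+N(\bar x;\Omega_2)$.

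**(F2)** [9, Theorem 3.8] Let $g$ be strictly differentiable at $\bar x$, let $\Theta$ be closed and SNC at $g(\bar x)$, and let $N(g(\bar x);\Theta)\cap\ker\nabla g(\bar x)^*=\{0\}$. Then $N(\bar x;g^{-1}(\Theta))\subset\nabla g(\bar x)^*N(g(\bar x);\Theta)$.

**(F3)** (See [5].) In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set. Every weakly null sequence with norms bounded away from zero has a basic subsequence, whose coefficient functionals are uniformly bounded.

**(F4)** [14, Theorem 3.15] Call a cone *pointed* if a finite sum of its elements vanishes only when all the terms do. In finite dimensions, the convex hull of a closed pointed cone is closed.

**Definition 2.1 (admissible data).** The pair $(\varphi,G)$ is ADMISSIBLE at $(\bar x,\bar y)$ if the following hold.

- **(A1)** The cost $\varphi$ is lower semicontinuous (l.s.c.), $\operatorname{gph}G$ is closed, and $\bar y\in S(\bar x)$.
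- **(A2)** The function $\mu$ is l.s.c. at $\bar x$, and $S$ is *$\mu$-inner semicontinuous* at $(\bar x,\bar y)$. The latter means that if $x_k\to\bar x$ and $\mu(x_k)\to\mu(\bar x)$, then along a subsequence there are $y_k\in S(x_k)$ with $y_k\to\bar y$.
- **(A3)** $\bar\partial^\infty\varphi(\bar x,\bar y)\cap\big[-\overline N((\bar x,\bar y);\operatorname{gph}G)\big]=\{0\}$.

These are the assumptions of [10, Theorem 5.1] without normal compactness, with (A1) stated globally for convenience. We list the lower semicontinuity of $\mu$ explicitly. It is implicit in the proof given there, which relies on a representation of $\bar\partial\mu$ for l.s.c. functions.

## 3 The Index of Normal Compactness

This section introduces the invariant appearing in (1.3). We say that a cone $C$ in a reflexive space $Z$ is *finitely dominated* if there is a bounded linear operator $R\colon Z\to\mathbb R^m$, for some $m$, with
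$$\|z\|\le\|Rz\|\ \text{ for all }z\in C. \tag{3.1}$$
Conditions of this type go back to Loewen [8]. Denote by $C^w$ the cone of weak limits of sequences from $C$. The following lemma is standard, and its last part is a variant of Dieudonné's theorem [4].

**Lemma 3.1 (finitely dominated cones).** *Let $C\subset Z$ be a cone.*

(i) *$C$ is finitely dominated if and only if it contains no weakly null sequence of unit vectors.*

(ii) *If $C$ is finitely dominated, then $C^w$ is the weak closure of $C$ and is finitely dominated.*

(iii) *If in addition $L$ is a closed convex cone with $C^w\cap(-L)=\{0\}$, then $C^w+L$ is closed.*

**Proof.** By (3.1), weakly null sequences in $C$ are norm null. Conversely, suppose that $C$ has no weakly null sequence of unit vectors. By (F3), some weak neighborhood of the origin misses all the unit vectors of $C$, which gives (3.1).

To verify (ii), note that the set defined by the inequality in (3.1) is weakly closed. Furthermore, each $z$ in the weak closure of $C$ lies in the weak closure of the bounded set $\{c\in C\mid\|Rc\|<\|Rz\|+1\}$. Thus $z\in C^w$ by (F3).

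For (iii), let $c_k+l_k\to w$ with $c_k\in C^w$ and $l_k\in L$. If $\|c_k\|\to\infty$ along a subsequence, then a further subsequence of $c_k/\|c_k\|$ converges weakly to an element of $C^w\cap(-L)=\{0\}$, contrary to (i) and (ii). Hence $\{c_k\}$ is bounded. Passing to a weakly convergent subsequence gives $w\in C^w+L$. $\triangle$

Adding a finite-dimensional subspace to a cone may destroy finite domination. The index measures when this first happens for subspaces produced by cancellations within the cone.

**Definition 3.2 (balanced subspaces and the index).** Let $N\subset Z$ be a cone. A subspace $M$ is $N$-BALANCED if there is a finite chain $\{0\}=M_0\subset\dots\subset M_q=M$, $q\ge0$, each step of which has the form
$$M_{i+1}=M_i+\operatorname{span}\{z_1,\dots,z_r\}\ \text{ with }\ z_1,\dots,z_r\in(N+M_i)^w,\quad z_1+\dots+z_r=0. \tag{3.2}$$
With $\inf\emptyset:=\infty$, put
$$\iota(N):=\inf\{\dim M\mid M\text{ is }N\text{-balanced and }N+M\text{ is not finitely dominated}\}.$$
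The INDEX of a closed set $\Omega$ at $\bar x\in\Omega$ is $\iota(\bar x;\Omega):=\iota(N(\bar x;\Omega))$ if $\Omega$ is SNC at $\bar x$, and $\iota(\bar x;\Omega):=0$ otherwise.

By Lemma 3.1(i), the number $\iota(N)$ does not change when $Z$ is embedded in a larger space. The first assertion below is a form of a known property of SNC sets; cf. [6].

**Proposition 3.3 (index of SNC and SCNC sets).** *Let $\Omega\subset X$ be closed, and let $\bar x\in\Omega$.*

(i) *$\Omega$ is SNC at $\bar x$ if and only if $\iota(\bar x;\Omega)\ge1$.*

(ii) *If $\Omega$ is SCNC at $\bar x$, then $\overline N(\bar x;\Omega)$ is finitely dominated and $\iota(\bar x;\Omega)=\infty$.*

**Proof.** Write $N:=N(\bar x;\Omega)$ and $K:=\operatorname{clco}N$. For (i) we must show that SNC implies finite domination of $N$. Let $U_k$ be the union of the cones $\widehat N(x;\Omega)$ over $x\in\Omega$ with $\|x-\bar x\|\le1/k$.

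Suppose that every $U_k$ contains a weakly null sequence of unit vectors. All these sequences lie in one separable reflexive subspace, whose unit ball is weakly metrizable. A diagonal choice then gives a weakly null sequence of unit vectors $z_k\in U_k$, contradicting SNC. So some $U_k$ is finitely dominated, and hence so is $N\subset U_k^w$.

If $\Omega$ is SCNC, then it is SNC, and taking $x_k=\bar x$ in the definition shows that $\operatorname{co}N$ is finitely dominated. By Lemma 3.1(ii), so is $K$. Every balanced subspace $M$ lies in $K$. Indeed, if $M_i\subset K$, then the vectors $z_l$ in (3.2) belong to $K$, and so do their negatives, because the $z_l$ sum to zero. Thus $N+M\subset K$ is always finitely dominated. $\triangle$

## 4 Subgradient Estimates up to the Threshold

In this section we prove the sufficiency part of (1.3) in a more general form. The main step is the following statement about cones. Its proof factors out lines until a pointed cone remains, in the spirit of the facial reduction of Borwein and Wolkowicz [3].

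**Lemma 4.1 (convexification within a finite-dimensional subspace).** *Let $N\subset Z$ be a cone, let $K:=\operatorname{clco}N$, and let $L\subset Z$ be a closed convex cone with $K\cap(-L)=\{0\}$. If $W\subset Z$ is a finite-dimensional subspace with $\dim W\le\iota(N)+1$, then*
$$\operatorname{clco}\big[(N+L)\cap W\big]\subset K+L. \tag{4.1}$$

**Proof.** Consider the convex cones
$$P:=(K+L)\cap W\quad\text{and}\quad E:=\{(w,z)\in W\times K\mid w-z\in L\}.$$
The assumption on $K$ and $L$ says that
$$(0,z)\in E\implies z=0. \tag{4.2}$$
Hence the projection $(w,z)\mapsto w$ is injective on the linear space $E_0:=E\cap(-E)$, which is therefore finite-dimensional.

Among the subspaces of $E_0$ whose image under $(w,z)\mapsto z$ is $N$-balanced, choose one of largest dimension and call it $F$. This family is nonempty, since it contains the zero subspace. Let $V\subset W$ and $M\subset Z$ be the two projections of $F$. Then
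$$V\subset P,\qquad M\subset K,\qquad\dim M\le\dim F=\dim V.$$

If $\dim V\ge\dim W-1$, then the convex cone $P$ is a hyperplane of $W$, a closed half-space of $W$, or $W$ itself. It is thus closed, and (4.1) follows.

Suppose now that $\dim V\le\dim W-2$. Then $\dim M<\iota(N)$, so $N+M$ is finitely dominated. Put $C:=(N+M)^w\subset K$. By Lemma 3.1(iii), the cone $D:=(C+L)\cap W$ is closed, and clearly
$$(N+L)\cap W\subset D\subset P. \tag{4.3}$$
Since $V\subset M+L$ and $C+M=C$, we also have $D+V=D$. We claim that
$$\big[w_1,\dots,w_r\in D,\ \ w_1+\dots+w_r=0\big]\implies w_1,\dots,w_r\in V. \tag{4.4}$$

To see this, choose $z_l\in C$ with $(w_l,z_l)\in E$. Adding these pairs and using (4.2) gives $z_1+\dots+z_r=0$. The negative of each pair is therefore the sum of the others, so all the pairs belong to $E_0$. The subspace $F+\operatorname{span}\{(w_l,z_l)\}$ of $E_0$ projects onto $M+\operatorname{span}\{z_l\}$, which is $N$-balanced by (3.2). By the choice of $F$, this subspace equals $F$, and (4.4) follows.

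Let $V'$ be a linear complement of $V$ in $W$. Then $D=V+(D\cap V')$, and the closed cone $D\cap V'$ is pointed by (4.4). By (F4), the set $\operatorname{co}D=V+\operatorname{co}(D\cap V')$ is closed. Together with (4.3) and the convexity of $P$, this yields (4.1). $\triangle$

**Theorem 4.2 (marginal functions with finitely many parameters).** *Let $X=\mathbb R^n$ with $n\ge1$, let $Y$ be reflexive, and let $(\varphi,G)$ be admissible at $(\bar x,\bar y)$. Then estimate (1.2) holds provided that*
$$n\le\max\big\{\iota((\bar x,\bar y,\varphi(\bar x,\bar y));\operatorname{epi}\varphi),\ \iota((\bar x,\bar y);\operatorname{gph}G)\big\}. \tag{4.5}$$

**Proof.** Put $\bar\alpha:=\mu(\bar x)$, $\bar p:=(\bar x,\bar y,\bar\alpha)$, and $\Sigma:=\operatorname{epi}\varphi\cap(\operatorname{gph}G\times\mathbb R)$. As in [9, Theorem 1.108], assumptions (A1) and (A2) give
$$(u,\lambda)\in N((\bar x,\bar\alpha);\operatorname{epi}\mu)\implies(u,0,\lambda)\in N(\bar p;\Sigma). \tag{4.6}$$
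Indeed, let $(u_k,\lambda_k)\to(u,\lambda)$ be regular normals to $\operatorname{epi}\mu$ at $(x_k,\alpha_k)\to(\bar x,\bar\alpha)$. Since $\mu(x_k)\le\alpha_k$ and $\mu$ is l.s.c. at $\bar x$, we have $\mu(x_k)\to\bar\alpha$. Along a subsequence there are $y_k\in S(x_k)$ with $y_k\to\bar y$, and then $(x_k,y_k,\alpha_k)\in\Sigma$. The projection of $\Sigma$ to $X\times\mathbb R$ lies in $\operatorname{epi}\mu$. Hence $(u_k,0,\lambda_k)\in\widehat N((x_k,y_k,\alpha_k);\Sigma)$, and (4.6) follows.

Now set
$$N_1:=N(\bar p;\operatorname{epi}\varphi),\qquad N_2:=N((\bar x,\bar y);\operatorname{gph}G)\times\{0\},\qquad K_i:=\operatorname{clco}N_i.$$
Condition (A3) means that $K_1\cap(-K_2)=\{0\}$. By (4.5), one of the two sets defining $\Sigma$ is SNC at $\bar p$, and its normal cone satisfies $\iota(N_i)\ge n$. By (F1), the vectors $(u,0,\lambda)$ in (4.6) belong to $(N_1+N_2)\cap W$, where $W:=\mathbb R^n\times\{0\}\times\mathbb R$ has dimension $n+1$. Lemma 4.1 with $N=N_i$ and $L=K_{3-i}$ gives
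$$(u,\lambda)\in\overline N((\bar x,\bar\alpha);\operatorname{epi}\mu)\implies(u,0,\lambda)\in K_1+K_2.$$
Taking $\lambda=-1$ proves (1.2). $\triangle$

The same lemma applies to the constraint systems
$$G(x)=\{y\in Y\mid g(x,y)\in\Theta\}, \tag{4.7}$$
which are treated for SCNC sets $\Theta$ by combining Theorem 5.1 and Corollary 5.3(ii) of [10].

**Theorem 4.3 (multiplier estimate for constraint systems).** *Let $G$ be given by (4.7), where $\Theta\subset Z$ is closed and $g\colon\mathbb R^n\times Y\to Z$ is strictly differentiable at $(\bar x,\bar y)$. Put $\bar z:=g(\bar x,\bar y)$. Assume that (A1) and (A2) hold, that $\varphi$ is Lipschitz continuous around $(\bar x,\bar y)$, and that*
$$\overline N(\bar z;\Theta)\cap\ker\nabla g(\bar x,\bar y)^*=\{0\}. \tag{4.8}$$
*If $1\le n\le\iota(\bar z;\Theta)$, then*
$$\bar\partial\mu(\bar x)\subset\{u\mid(u,0)\in\bar\partial\varphi(\bar x,\bar y)+\nabla g(\bar x,\bar y)^*\overline N(\bar z;\Theta)\}. \tag{4.9}$$

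**Proof.** Keep the notation of the preceding proof. Since $\varphi$ is Lipschitz continuous, its epigraph is SNC at $\bar p$ and $\bar\partial^\infty\varphi(\bar x,\bar y)=\{0\}$. In $\mathbb R^n\times\mathbb R\times Z^*$ consider
$$N:=\{(0,0)\}\times N(\bar z;\Theta),\qquad W:=\mathbb R^n\times\mathbb R\times\{0\},$$
and the closed convex cone
$$L:=\big\{(u,\lambda,-z)\ \big|\ \big((u,0)-\nabla g(\bar x,\bar y)^*z,\ \lambda\big)\in K_1\big\}.$$
If $(0,0,-z)\in L$, then $\nabla g(\bar x,\bar y)^*z=0$. Hence $(\operatorname{clco}N)\cap(-L)=\{0\}$ by (4.8). By (4.6), (F1), and (F2), every $(u,\lambda)\in N((\bar x,\bar\alpha);\operatorname{epi}\mu)$ satisfies $(u,\lambda,0)\in(N+L)\cap W$. Lemma 4.1 gives $(u,-1,0)\in\operatorname{clco}N+L$ for all $u\in\bar\partial\mu(\bar x)$, which is (4.9). $\triangle$

## 5 Failure of the Estimate above the Threshold

We now show that the bound of Theorem 4.2 is exact for every fixed feasible set in a separable space. The first lemma turns a failure of finite domination into an operator with nonclosed range.

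**Lemma 5.1 (operators adapted to weakly null sequences).** *Let $Z$ be separable and reflexive, let $M\subset Z$ be a finite-dimensional subspace, and let $\{z_k\}$ be a weakly null sequence of unit vectors. After passing to a subsequence, there are a compact linear operator $A\colon Z\to\ell^2$ and a unit vector $\eta\in\ell^2$ such that*
$$\ker A=M,\qquad\eta\notin AZ,\qquad 2^kAz_k\to\eta.$$

**Proof.** Denote the class of $z$ in $Z/M$ by $\tilde z$. We have $\liminf\|\tilde z_k\|>0$. Otherwise $\|z_k-m_k\|\to0$ along a subsequence for some $m_k\in M$. Then $\{m_k\}$ is weakly null and hence norm null, which is impossible.

By (F3) we may assume that $\{\tilde z_k\}$ is basic, with uniformly bounded coefficient functionals. Extend these, preserving norms, to functionals $f_k$ on $Z/M$. By separability there are functionals $g_i$, $i\in\mathbb N$, of norm at most one whose common kernel is the closed span of $\{\tilde z_k\}$. Identify $\ell^2$ with $\mathbb R\oplus\ell^2\oplus\ell^2$ and define
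$$Az:=\Big(\sum_k2^{-k}f_k(\tilde z),\ \big(4^{-k}f_k(\tilde z)\big)_k,\ \big(2^{-i}g_i(\tilde z)\big)_i\Big),\qquad\eta:=(1,0,0).$$
The operator $A$ is a norm limit of operators of finite rank, and $\|2^kAz_k-\eta\|=2^{-k}$. If the last two components of $Az$ vanish, then $\tilde z$ lies in the closed span of the basic sequence and has zero coefficients, so $\tilde z=0$. This gives both $\ker A=M$ and $\eta\notin AZ$. $\triangle$

The next lemma builds a cost whose minimizers visit a prescribed sequence in $\Omega$. In this way normals to $\Omega$ produce subgradients of $\mu$, while the subdifferential of the cost stays under control.

**Lemma 5.2 (construction of costs).** *Let $\Omega\subset Y$ be closed, let $y_j\in\Omega$ with $y_j\to0$, and let $G(x)\equiv\Omega$. Let $A\colon Y^*\to\ell^2$ be a compact linear operator and $B\colon Y^*\to\mathbb R^{n-1}$ a bounded linear operator with $\ker A\cap\ker B=\{0\}$. Let $\eta\notin AY^*$ be a unit vector. Then there are a cost $\varphi$ on $\mathbb R^n\times Y$ and points $x_j\to0$ such that:*

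(i) *$(\varphi,G)$ is admissible at $(0,0)$, the function $\mu$ is l.s.c. on $\mathbb R^n$, and $\mu(x_j)\to\mu(0)=0$.*

(ii) *The set $\Lambda$ in (1.2) does not contain the origin.*

(iii) *For all $j$ and all $z\in\widehat N(y_j;\Omega)$,*
$$(Bz,-\|Az-\eta\|,-1)\in\widehat N((x_j,\mu(x_j));\operatorname{epi}\mu). \tag{5.1}$$

**Proof.** Write $x=(v,s)\in\mathbb R^{n-1}\times\mathbb R$ and consider the convex cone
$$Q:=\big\{(v,s,y,\alpha)\ \big|\ \exists\,\xi\in\ell^2:\ \|\xi\|\le s,\ y=B^*v+A^*\xi,\ \alpha\ge-\langle\eta,\xi\rangle\big\}. \tag{5.2}$$
It is closed by the weak compactness of balls in $\ell^2$. The functional $(u,\beta,-z,-\rho)$ takes at $(v,s,B^*v+A^*\xi,-\langle\eta,\xi\rangle)$ the value
$$\langle u-Bz,v\rangle+\beta s+\langle\rho\eta-Az,\xi\rangle.$$
Therefore
$$Q^\circ=\big\{(Bz,\beta,-z,-\rho)\ \big|\ z\in Y^*,\ \rho\ge0,\ \beta\le-\|Az-\rho\eta\|\big\}. \tag{5.3}$$

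Put $s_j:=4^{-j}$ and $x_j:=(0,s_j)$ for $j\in\mathbb N$, and let $s_\infty:=0$, $y_\infty:=0$. The set
$$\mathcal E:=\big\{(0,s_i,y_i,-4s_i)\ \big|\ i\in\mathbb N\cup\{\infty\}\big\}+Q$$
is closed, being the sum of a compact set and a closed one. It is stable under increasing the last coordinate. On the $i$-th translate of $Q$ we have
$$s\ge s_i\quad\text{and}\quad\alpha\ge-3s_i-s\ge-4s. \tag{5.4}$$
Hence $\mathcal E$ is the epigraph of an l.s.c. function $\varphi$ with values in $\mathbb R\cup\{\infty\}$. Its marginal function is
$$\mu(v,s)=\inf_{i,\,\xi}\big\{-4s_i-\langle\eta,\xi\rangle\ \big|\ \|\xi\|\le s-s_i,\ \ y_i+B^*v+A^*\xi\in\Omega\big\}. \tag{5.5}$$

Since $A^*$ is compact, the points $y$ with $\varphi(x,y)<\infty$ stay in a fixed compact set as $x$ runs over a bounded set. Thus $\mu$ is l.s.c., and the infimum in (5.5) is attained whenever it is finite. Moreover, these points satisfy
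$$\|y\|\le\sup\{\|y_i\|\mid s_i\le s\}+\|B\|\,\|v\|+\|A\|s,$$
and the right-hand side tends to zero as $x\to0$. At $x=0$ only $i=\infty$ and $\xi=0$ are feasible, so $\mu(0)=0$ and $S(0)=\{0\}$. This proves (A1) and (A2).

By (2.1) we have $\overline N(0;\operatorname{epi}\varphi)\subset Q^\circ$, while $\overline N(0;\operatorname{gph}G)=\{0\}\times\overline N(0;\Omega)$. If $(0,0,-z,0)\in Q^\circ$, then $Az=0$ and $Bz=0$ by (5.3), so $z=0$. This proves (A3). If $0\in\Lambda$, then $(0,0,-z,-1)\in Q^\circ$ for some $z$, which forces $Az=\eta$. This is impossible, and (ii) follows.

It remains to examine $\mu$ near $x_j$. Let $(v,s,\alpha)\in\operatorname{epi}\mu$ with $s<2s_j$ and $\alpha<-3s_j$, and let $(i,\xi)$ attain the infimum in (5.5). Since $s_i\le s$, we have $i\ge j$. If $i>j$, then (5.4) gives $\alpha\ge-\frac34s_j-2s_j>-3s_j$, a contradiction. Hence $i=j$.

The pair $(j,0)$ is feasible at $x_j$, so $\mu(x_j)\le-4s_j$. The preceding observation then gives $\mu(x_j)=-4s_j$, which completes the proof of (i). For $(v,s,\alpha)$ and $\xi$ as above and $z\in\widehat N(y_j;\Omega)$, we obtain
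$$\begin{aligned}\langle Bz,v\rangle-\|Az-\eta\|(s-s_j)-(\alpha+4s_j)&\le\langle Bz,v\rangle+\langle Az-\eta,\xi\rangle+\langle\eta,\xi\rangle\\&=\langle z,B^*v+A^*\xi\rangle\le o(\|x-x_j\|).\end{aligned}$$
The last step uses $y_j+B^*v+A^*\xi\in\Omega$ and $\|\xi\|\le s-s_j$. This is (5.1). $\triangle$

We can now prove the main result.

**Theorem 5.3 (exact parameter threshold).** *Let $\Omega$ be a closed subset of a separable reflexive space $Y$, let $\bar y\in\Omega$, let $n\ge1$, and let $G(x)\equiv\Omega$ on $\mathbb R^n$. The following are equivalent:*

(i) *Estimate (1.2) holds for every $\varphi\colon\mathbb R^n\times Y\to\mathbb R\cup\{\infty\}$ such that $(\varphi,G)$ is admissible at $(0,\bar y)$.*

(ii) *For every such $\varphi$, the inclusion $0\in\bar\partial\mu(0)$ implies $0\in\Lambda$.*

(iii) *$n\le\iota(\bar y;\Omega)$.*

**Proof.** Theorem 4.2 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. Assume that $\iota(\bar y;\Omega)<n$ and, after a translation, that $\bar y=0$. To refute (ii), it suffices to choose the data of Lemma 5.2 so that
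$$(0,0,-1)\in\mathcal K:=\overline N(0;\operatorname{epi}\mu). \tag{5.6}$$

Suppose first that $\Omega$ is not SNC at the origin. Then there are $y_j\to0$ in $\Omega$ and a weakly null sequence of unit vectors $z_j\in\widehat N(y_j;\Omega)$. Apply Lemma 5.1 with $M=\{0\}$, and then Lemma 5.2 to the resulting subsequence with $B=0$. Taking $z=2^jz_j$ in (5.1) and letting $j\to\infty$ gives (5.6).

Suppose now that $\Omega$ is SNC at the origin, and put $N:=N(0;\Omega)$. There are an $N$-balanced subspace $M$ with $\dim M\le n-1$ and a weakly null sequence of unit vectors $c_k+m_k$, where $c_k\in N$ and $m_k\in M$. Along a subsequence, Lemma 5.1 provides $A$ and $\eta\notin AY^*$ with
$$\ker A=M\quad\text{and}\quad2^kAc_k\to\eta. \tag{5.7}$$
Let $B$ be a bounded projection of $Y^*$ onto $M$ followed by a linear injection of $M$ into $\mathbb R^{n-1}$. Then $\ker A\cap\ker B=\{0\}$ and $BY^*=BM$.

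Choose a norm dense sequence $\{a_i\}$ in $N$. For each $i$ there are points $y_{ik}\in\Omega$ with $\|y_{ik}\|\le1/(i+k)$ and regular normals at these points that converge weakly to $a_i$ as $k\to\infty$. Enumerate the points $y_{ik}$ as a single sequence $y_j\to0$ and apply Lemma 5.2. Since $A$ and $B$ are compact, we may pass to the limit in (5.1). We obtain, first for $z=a_i$ and then by density,
$$(Bz,-\|Az-\eta\|,-1)\in\mathcal K\ \text{ for all }z\in N. \tag{5.8}$$

The next step is to remove the first component in (5.8). The set
$$\Gamma:=\{z\in Y^*\mid(Bz,-\|Az\|,0)\in\mathcal K\}$$
is weakly sequentially closed. Replacing $z$ by $tz$ in (5.8), dividing by $t$, and letting $t\to\infty$ shows that $N\subset\Gamma$. Since $A$ vanishes on $M$ and $\mathcal K$ is a convex cone, the set $\Gamma\cap M$ is a convex cone and $\Gamma+(\Gamma\cap M)\subset\Gamma$.

Take a chain $M_0\subset\dots\subset M_q=M$ as in Definition 3.2. We check by induction that $M_i\subset\Gamma$, the case $i=0$ being trivial. If $M_i\subset\Gamma$, then $N+M_i\subset\Gamma$, and hence $(N+M_i)^w\subset\Gamma$. So the vectors $z_1,\dots,z_r$ in (3.2) belong to the convex cone $\Gamma\cap M$. Their sum is zero, so their negatives belong to it as well. Thus $M_{i+1}\subset\Gamma$.

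Consequently $M\subset\Gamma$. As $BY^*=BM$, this means that $(-Bz,0,0)\in\mathcal K$ for every $z\in Y^*$. Adding this vector to the one in (5.8) gives
$$(0,-\|Az-\eta\|,-1)\in\mathcal K\ \text{ for all }z\in N.$$
Taking $z=2^kc_k$ and using (5.7), we arrive at (5.6). $\triangle$

**Corollary 5.4 (characterization of SNC).** *A closed subset $\Omega$ of a separable reflexive space $Y$ is SNC at $\bar y\in\Omega$ if and only if (1.2) holds with $G(x)\equiv\Omega$ for every cost on $\mathbb R\times Y$ that is admissible at $(0,\bar y)$.*

**Proof.** Combine Theorem 5.3 for $n=1$ with Proposition 3.3(i). $\triangle$

## 6 Computing the Index

In this final section we show that the conditions $n\le\iota$ are all different. Let $H$ be an infinite-dimensional separable Hilbert space. We identify Hilbert spaces with their duals.

A singleton in $H$ has index $0$. The SNC set $\{(h,t)\mid t=-\|h\|\}$ from [10, Example 3.2] has index $1$ at the origin. Indeed, its normal cone $N$ contains $\pm(e,1)$ for all unit vectors $e\in H$. Hence the line $M=\{0\}\times\mathbb R$ is balanced, and $N+M$ is the whole space.

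To obtain the remaining values, define a Hilbert space $V_d$ and a compact set $\mathcal A_d\subset V_d\setminus\{0\}$ as follows.

- For $d\in\mathbb N$, let $V_d:=\mathbb R^d$, and let $\mathcal A_d:=\{a_0,\dots,a_d\}$ consist of the vertices of a regular simplex inscribed in the unit sphere.
- Let $V_\infty:=\ell^2$ with basis $e_0,e_1,\dots$, and let $\mathcal A_\infty$ consist of $e_0$, the vectors $a_k:=e_0+2^{-k}e_k$ for $k\ge1$, and $a_0:=-\sum_{k\ge1}2^{-k}a_k$.

Put
$$\sigma(v):=\max_{a\in\mathcal A_d}\langle a,v\rangle,\qquad\Omega_d:=\{(v,h)\in V_d\times H\mid\|h\|\le\sigma(v)\}. \tag{6.1}$$

**Theorem 6.1 (sets of prescribed index).** *For every $d\in\mathbb N\cup\{\infty\}$ we have $\iota(0;\Omega_d)=d$ and $\overline N(0;\Omega_d)=V_d\times H$. In particular, none of these sets is SCNC at the origin.*

**Proof.** The set $\Omega_d$ is the union, over $a\in\mathcal A_d$, of the convex cones $C_a:=\{(v,h)\mid\|h\|\le\langle a,v\rangle\}$. Hence all its regular normals lie in
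$$U:=\bigcup_{a\in\mathcal A_d}C_a^\circ,\qquad\text{where }C_a^\circ=\{(-ta,z)\mid\|z\|\le t\}.$$
For a bounded sequence in $U$, the corresponding pairs $(t,a)$ have a convergent subsequence. It follows that $U^w=U$ and that weakly null sequences in $U$ are norm null. Thus $\Omega_d$ is SNC, and $N:=N(0;\Omega_d)$ satisfies $N^w\subset U$.

For each $a_k$, $k\ge0$, there is $v_k\in V_d$ with
$$\langle a_k,v_k\rangle=1>\sup\{\langle a,v_k\rangle\mid a\in\mathcal A_d,\ a\ne a_k\}.$$
For finite $d$ take $v_k=a_k$. For $d=\infty$ take $v_0=-e_0$ and $v_k=2^ke_k$ if $k\ge1$. If $\tau>0$ and $e\in H$ is a unit vector, then $\Omega_d$ coincides with $C_{a_k}$ near $\tau(v_k,e)$, and $(-a_k,e)$ is a regular normal at that point. Every point of the unit ball of $H$ is a weak limit of unit vectors, so letting $\tau\downarrow0$ gives
$$C_{a_k}^\circ\subset N\ \text{ for all }k. \tag{6.2}$$

In both cases $\sum_k\lambda_ka_k=0$ for some summable positive weights $\lambda_k$, and the $a_k$ span a dense subspace of $V_d$. By (6.2), the cone $\operatorname{clco}N$ contains $\pm(a_k,0)$ for every $k$. It therefore contains $V_d\times\{0\}$ and, by (6.2) again, the whole space. Proposition 3.3(ii) now rules out SCNC.

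A nonzero balanced subspace contains vectors of $U$, not all zero, with zero sum. Their first components give a nontrivial finite linear relation with nonnegative coefficients in $\mathcal A_d$. The set $\mathcal A_\infty$ is linearly independent, so the only balanced subspace for $\Omega_\infty$ is $\{0\}$. Hence $\iota(0;\Omega_\infty)=\infty$.

For finite $d$ such a relation must involve all the vertices. Every nonzero balanced subspace therefore projects onto $\mathbb R^d$, and $\iota(0;\Omega_d)\ge d$. On the other hand, $M:=\mathbb R^d\times\{0\}$ is balanced and $N+M=V_d\times H$, both by (6.2). Thus $\iota(0;\Omega_d)=d$. $\triangle$

Theorems 5.3 and 6.1 show that the Clarke normal cone does not determine the threshold, although (1.2) involves only Clarke's constructions. For the next two examples, fix a compact, injective, self-adjoint operator $T\colon H\to H$ and a unit vector $\eta\notin TH$. The range $TH$ is dense in $H$.

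**Example 6.2 (the threshold is attained with linear data).** Let $d\in\mathbb N$. Consider the following program in $\xi\in H$ with the $d+1$ parameters $(v,s)\in\mathbb R^d\times\mathbb R$:
$$\text{minimize }-\langle\eta,\xi\rangle\ \text{ subject to }\ \|T\xi\|\le\sigma(v),\quad\|\xi\|\le s. \tag{6.3}$$
It has the form (4.7) with the linear mapping $g(v,s,\xi):=(v,T\xi,s,\xi)$ and $\Theta:=\Omega_d\times C$, where $C:=\{(s,\xi)\mid\|\xi\|\le s\}$.

The set $\Theta$ is SNC, and $N(0;\Theta)=N(0;\Omega_d)\times C^\circ$. The closed convex cone $C^\circ=\{(-\beta,w)\mid\|w\|\le\beta\}$ is pointed and finitely dominated. So the balanced subspaces for $\Theta$ are the products $M\times\{0\}$ with $M$ balanced for $\Omega_d$, and $\iota(0;\Theta)=d$.

For $s\ge0$ the feasible set of (6.3) is nonempty, weakly compact, and contained in the ball of radius $s$. For $s<0$ it is empty. Thus (A1) and (A2) hold at the origin. The formula
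$$\nabla g^*(p,z,-\beta,w)=(p,-\beta,Tz+w)$$
shows that (4.8) holds and that the right-hand side of (4.9) equals
$$\{(p,-\beta)\mid\|\eta-Tz\|\le\beta\text{ for some }z\in H\}=\mathbb R^d\times(-\infty,0).$$

We claim that nevertheless $0\in\bar\partial\mu(0)$. Write $\mu(v,s)=\psi(\sigma(v),s)$ with
$$\psi(r,s):=\min\{-\langle\eta,\xi\rangle\mid\|T\xi\|\le r,\ \|\xi\|\le s\}.$$
On $\mathbb R^2_+$ this function is finite, convex, positively homogeneous, and nonincreasing. For $r>0$ choose $(-\alpha_r,-\beta_r)\in\partial\psi(r,1)$. Then $\alpha_r,\beta_r\ge0$ and $\alpha_rr+\beta_r=-\psi(r,1)$. Since $T$ is injective, the minimizers defining $\psi(r,1)$ tend weakly to zero as $r\downarrow0$. Hence $\beta_r\to0$.

Near $\tau(ra_k,1)$, $\tau>0$, we have $\mu(v,s)=\psi(\langle a_k,v\rangle,s)$. Letting $\tau\downarrow0$ gives $(-\alpha_ra_k,-\beta_r)\in\partial\mu(0)$. Averaging over $k$ yields $(0,-\beta_r)\in\bar\partial\mu(0)$, and the claim follows as $r\downarrow0$. Thus Theorem 4.3 fails here with $n=\iota(0;\Theta)+1$.

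**Example 6.3 (infinite index does not cover infinitely many parameters).** By Theorem 4.2, estimate (1.2) holds for $G(x)\equiv\Omega_\infty$ and all admissible costs with finitely many parameters. Now take $X=Y=V_\infty\times H$, put $J(v,\xi):=(v,T\xi)$, and let $\varphi$ be the indicator function of $\operatorname{gph}J$. Then $\mu$ is the indicator function of $J^{-1}(\Omega_\infty)$, and
$$\bar\partial\varphi(0,0)=\bar\partial^\infty\varphi(0,0)=\{(Jz,-z)\mid z\in Y\}.$$
Hence the data are admissible at the origin and $\Lambda=V_\infty\times TH$.

If $e=T\xi$ is a unit vector and $\tau>0$, then $(-a_k,Te)$ is a regular normal to $J^{-1}(\Omega_\infty)$ at $\tau(v_k,\xi)$. Such vectors $e$ are dense in the unit sphere. The relation $\sum_k\lambda_ka_k=0$ therefore shows that the closed convex cone $\bar\partial\mu(0)$ contains $\{0\}\times TH$. It thus contains $(0,\eta)\notin\Lambda$, and (1.2) fails.

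**Example 6.4 (chains of several steps are needed).** In $Z:=\mathbb R^3\times H$ consider the closed convex cones
$$C_{1,2}:=\{(a,b,c,z)\mid a,c\ge0,\ b^2\le ac,\ \|z\|\le\pm b\},\qquad C_3:=\mathbb R_+(-1,0,0,0),$$
all of which are finitely dominated. Choose $w_i\notin C_i^\circ$ and put
$$\Omega:=\bigcup_{i=1}^3\{(y,t)\in Z\times\mathbb R^3\mid y+t_i^2w_i\in C_i^\circ\}.$$
Regular normals to the $i$-th set have the form $(\zeta,2t_i\langle\zeta,w_i\rangle e_i)$, where $\zeta\in C_i$ and $e_i$ is the $i$-th unit vector of $\mathbb R^3$. A point with $y=0$, $t_i=0$, and $t_j\ne0$ for $j\ne i$ lies only in the $i$-th set, and the regular normal cone there is $C_i\times\{0\}$. Hence $\Omega$ is SNC at the origin and $N(0;\Omega)=N\times\{0\}$ with $N:=C_1\cup C_2\cup C_3$.

Vectors of $N=N^w$ with zero sum have $c=0$, so they lie on the line $M_1:=\mathbb R(1,0,0,0)$. This line is balanced, and $N+M_1$ is finitely dominated because $\|z\|\le|b|$ on it. Allowing only one step in Definition 3.2 would thus give the value $\infty$.

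However, $(k,\pm1,1/k,0)\in N$ for all $k\in\mathbb N$, so a second step produces the balanced plane $M_2:=\mathbb R^2\times\{(0,0)\}$. The cone $N+M_2$ contains $(0,0,1/k,e)$ for all $k$ and all unit vectors $e\in H$, and so it is not finitely dominated. Therefore $\iota(0;\Omega)=2$.

**Remark 6.5 (comparison with known estimates).** For finite-dimensional $X$ and admissible data, Theorem 4.2 contains [10, Theorem 5.1] by Proposition 3.3(ii), and the extension is strict by Theorem 6.1.

It also applies when $\Lambda$ is not closed. Take $n=1$, $G(x)\equiv\Omega_d$, a compact injective operator $A\colon Y^*\to\ell^2$ with dense range, and a unit vector $\eta$ outside that range. Let $\operatorname{epi}\varphi$ be the cone $Q$ in (5.2). These data are admissible, as in the proof of Lemma 5.2, so (1.2) holds. Yet (5.3) gives $\Lambda=(-\infty,0)$. The sum of the two Clarke normal cones is then not closed, and the transversality assumption of [1, Theorem 3.10] fails by [1, Lemma 3.8].

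Finally, the threshold matters for SNC data only when $\mu$ is non-Lipschitzian. For admissible data with $\operatorname{epi}\varphi$ or $\operatorname{gph}G$ SNC, (4.6) and (F1) give $\partial\mu(\bar x)\subset\Lambda$. If $\mu$ is Lipschitz continuous around $\bar x\in\mathbb R^n$, then $\bar\partial\mu(\bar x)=\operatorname{co}\partial\mu(\bar x)$, and (1.2) follows for every $n$.
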